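# Quantum wiretap channel with an unknown random source: extractable randomness and the exponent of leaked information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a classical-quantum wiretap code of length $n$ whose only randomness is an $O(n)$-bit number with an unknown distribution in a given class. For every distribution in the class, Eve's states for any two messages must be within trace distance $\epsilon$. We ask how many uniform bits can be extracted deterministically from such a class.

If Eve's output states are linearly independent, every reliable code of positive rate forces $\Omega(\log(1/\epsilon))$ extractable bits for $(\log n)^9\le\log(1/\epsilon)\le n$, and an unbounded number whenever $\epsilon\to0$. If no two of her states are orthogonal, every rate below the secrecy capacity is attained with a class that has only $O(\log(1/\epsilon))$ extractable bits, for $e^{-\kappa n}\le\epsilon\le1/2$ and some $\kappa>0$. Under both conditions, the leakage exponent therefore determines the necessary extraction rate up to constant factors in this range, and extracting uniform bits before encoding can lose the entire rate. An example shows that linear independence cannot be weakened to distinctness.

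## I. Introduction

A wiretap code hides Alice's message from Eve by mixing it with a random number that Alice generates locally. The classical coding theorems [1], [2] and their quantum versions [3], [4] allow her perfect randomness. In the classical case, Bloch and Kliewer [5] and Watanabe and Oohama [6] determined how much of it is needed. Except in degenerate cases, the amount is linear in the block length.

Physical sources are not uniform. Hayashi [7] constructed quantum wiretap codes that use a non-uniform random number directly and evaluated the exponent of their leaked information. Classical counterparts appear in [5], [8]. In [7], Alice knows the distribution of the random number. She could then also convert it to nearly uniform bits before encoding, and in the setting of [5] this two-step method is optimal. These results therefore do not decide whether secrecy really needs uniform randomness.

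Cryptography has a standard formulation of this question. One scheme must work for every distribution in a class, and one asks whether a single deterministic function extracts uniform bits from the whole class. High entropy alone is not enough for encryption [9]. Bosley and Dodis [10] proved that a class that permits encryption of a long message permits extraction of almost as many bits as the message has. Extraction is also necessary for leakage-resilient secret sharing [11], whereas Aggarwal [12] recently showed that it is not necessary for ordinary two-out-of-two sharing. We know of no such result for noisy wiretap channels, even classical ones. The argument of [10] does not apply to them, because it extracts from the codeword, and Eve sees the codeword only through noise.

In this paper, we answer the question for random numbers of length $O(n)$ and for the security criterion that does not depend on the message distribution. Let $\epsilon$ denote the leakage.

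- **Extraction is necessary.** Suppose that Eve's states are linearly independent and that a reliable code of positive rate exists. Then the number of extractable bits tends to infinity as $\epsilon\to0$. It is $\Omega(\log(1/\epsilon))$ when $(\log n)^9\le\log(1/\epsilon)\le n$. If the leakage and the decoding error are exponentially small, so is the extraction error (Theorems 1 and 2).
- **Few extractable bits are enough.** Suppose that no two of Eve's states are orthogonal. Then every rate below the capacity is attained, for $e^{-\kappa n}\le\epsilon\le1/2$, with a class that has only $O(\log(1/\epsilon))$ extractable bits (Theorem 3).

Both conditions hold when Eve has a nontrivial binary symmetric or erasure channel, or two distinct non-orthogonal pure states. For such channels the need for uniform bits is set by the security level, whereas for encryption it is set by the message length. The direct use of a non-uniform random number, proposed in [7], can attain any rate below the capacity in cases where the two-step method attains rate zero.

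Our proofs build on several known ideas. We follow [10] in extracting from the codeword of one fixed message. Sampling coordinates of a weak source is due to Nisan and Zuckerman [13], and taking the sampler's seed from the source itself to Gabizon, Raz and Shaltiel [14]. The use of low-degree tests and of inverse noise is related to bounded indistinguishability [15] and population recovery [16], and our Gaussian projections are random Fourier features [17]. The main new step is to build the extractor entirely from functions whose expectations Eve can estimate. Theorem 3 combines the resolvability bound of [7] with hypercontractivity [18], quantum maximal correlation [19], and the pairwise independence argument behind leftover hashing [20].

This paper is organized as follows. Section II gives the formulation, and Section III prepares the tools for extraction. Section IV derives extractors from wiretap codes. Section V constructs codes for classes with few extractable bits. Section VI compares the two bounds, and Section VII treats the Pauli channel and a counterexample. Technical lemmas are proved in the appendices.

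## II. Formulation

### A. Notations

Logarithms are natural unless a base is shown, and $[t]_+:=\max\{t,0\}$. The input alphabet $\mathcal X$ has $q\ge2$ elements. On input $x$, Bob and Eve receive finite-dimensional states $W_{B|x}$ and $W_{E|x}$. For $x\in\mathcal X^n$, the same symbols denote the product states. The secrecy capacity is [3], [4]
$$
C_{W_B,W_E}=\sup_{r\ge1}\frac1r\sup\big[I(V;B^r)-I(V;E^r)\big],\tag{1}
$$
where the inner supremum is over finite random variables $V$ and transition matrices from $V$ to $\mathcal X^r$.

### B. Security criteria

A code $\Phi$ of length $n$ consists of a message set $\mathcal M=\{1,\dots,\mathsf M\}$, a finite set $\mathcal L$, a map $f:\mathcal M\times\mathcal L\to\mathcal X^n$, and Bob's POVM $\{\mathcal D_m\}$. Alice privately draws $L\in\mathcal L$, independently of the message $m$, and sends $f(m,L)$. She has no other randomness. We write $M$ for a uniform message independent of $L$.

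When $L$ has the distribution $P$, Eve's state is $\rho_{m|P}:=\sum_lP(l)W_{E|f(m,l)}$. We define
$$
\epsilon_B(\Phi|P):=\mathbb E\operatorname{Tr}W_{B|f(M,L)}(I-\mathcal D_M),\qquad
d(\Phi|P):=\max_{m,m'}\tfrac12\|\rho_{m|P}-\rho_{m'|P}\|_1 .
$$
Smallness of $d$ is semantic security [21]. It is equivalent to the source universal criterion $d_{1,\max}$ of [7], since $d\le d_{1,\max}\le2d$. Let $I_{\max}$ be Eve's mutual information maximized over message distributions. The Pinsker and Fannes inequalities give $d^2/2\le I_{\max}=O(nd+d\log(1/d))$. Hence $d$ decays exponentially if and only if $I_{\max}$ does.

### C. Classes of sources

A *class* $\mathcal P$ is a nonempty set of distributions on $\mathcal L$. It *supports* $(n,R,\epsilon_B,\epsilon)$ if one code $\Phi$ of length $n$ with $\mathsf M\ge e^{nR}$ satisfies $\epsilon_B(\Phi|P)\le\epsilon_B$ and $d(\Phi|P)\le\epsilon$ for all $P\in\mathcal P$.

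A map $F:\mathcal L\to\{0,1\}^k$ is a *$\delta$-extractor* for $\mathcal P$ if $F(L)$ is within total variation distance $\delta$ of uniform for all $P\in\mathcal P$. Equivalently,
$$
\Pr\{F(L)\in\mathcal Z\}\le|\mathcal Z|2^{-k}+\delta\quad\text{for all }\mathcal Z\subset\{0,1\}^k,\ P\in\mathcal P .
$$
We denote the supremum of such $k$ by $\ell_\delta(\mathcal P)$.

We use two conditions on Eve's single-letter channel.

**Condition 1.** The matrices $W_{E|x}$, $x\in\mathcal X$, are linearly independent.

**Condition 2.** $\operatorname{Tr}W_{E|x}W_{E|x'}>0$ for all $x,x'\in\mathcal X$.

For a binary input, Condition 1 says only that the two states differ.

## III. Tools for extraction

### A. Tests available to Eve

For $z\in\mathbb R$, let $T_z$ map a function $\varphi$ on a finite set to $z\varphi+(1-z)\bar\varphi$, where $\bar\varphi$ is the uniform average. On a product set, $T_z$ acts in this way on every coordinate. We have $T_zT_{z'}=T_{zz'}$, and $T_z$ is stochastic for $z\in[0,1]$.

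**Lemma 1.** Under Condition 1, there is $\lambda\in(0,1)$, depending only on $W_E$, with the following property. Put $\|\varphi\|_*:=\|T_{1/\lambda}\varphi\|_\infty$. For every code, every $P$ and every function $\varphi$ on $\mathcal X^n$,
$$
\big|\mathbb E\varphi(f(1,L))-\mathbb E\varphi(f(M,L))\big|\le2\,d(\Phi|P)\,\|\varphi\|_* .\tag{2}
$$

*Proof.* Choose Hermitian matrices $F_y$, $y\in\mathcal X$, with $\operatorname{Tr}F_yW_{E|x}=\delta_{x,y}$. Adding $(I-\sum_{y'}F_{y'})/q$ to each preserves these relations and gives $\sum_yF_y=I$. For small $\lambda>0$, the matrices $\lambda F_y+(1-\lambda)I/q$ form a POVM. Eve applies it to each output and obtains $Y^n$. The channel from the input to $Y^n$ is $T_\lambda$, so the conditional mean of $(T_{1/\lambda}\varphi)(Y^n)$ given the input $x$ is $\varphi(x)$. Measurement does not increase the trace distance, which gives (2). ∎

A function on a product set has *degree at most* $j$ if it is a sum of functions that each depend on at most $j$ coordinates.

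**Lemma 2.** (a) A real function $\varphi$ of degree at most $j$ satisfies $\|\varphi\|_*\le(4/\lambda)^j\|\varphi\|_\infty$.

(b) Let $\chi(x)=\exp(\mathrm i\sum_{j=1}^n\theta(j,x_j))$, where $\theta\in\mathbb R^{n\times q}$ has Euclidean norm $|\theta|$. If $g$ depends on at most $t$ coordinates and $|g|\le1$, then $\|\chi g\|_*\le(2/\lambda)^te^{|\theta|^2/\lambda^2}$.

*Proof.* (a) For fixed $y$, the map $z\mapsto(T_z\varphi)(y)$ is a polynomial of degree at most $j$ that is bounded by $\|\varphi\|_\infty$ on $[0,1]$. By the extremal property of Chebyshev polynomials, it is bounded by $(4z)^j\|\varphi\|_\infty$ for $z\ge1$.

(b) On one coordinate, $T_{1/\lambda}$ has norm at most $2/\lambda$ with respect to $\|\cdot\|_\infty$. This handles the coordinates of $g$. On any other coordinate $j$, put $u=e^{\mathrm i\theta(j,\cdot)}$ and $w=\max_{a,a'}|\theta(j,a)-\theta(j,a')|$. We have $T_{1/\lambda}u=u+(\lambda^{-1}-1)(u-\bar u)$. Moreover $|u-\bar u|\le w$ and $\operatorname{Re}[u^*(u-\bar u)]\le w^2/2$. Hence
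$$
|T_{1/\lambda}u|^2\le1+w^2/\lambda^2\le\exp\Big(2\lambda^{-2}\sum_a\theta(j,a)^2\Big).
$$
Multiplying over the coordinates proves (b). ∎

### B. Distributions of codewords

Until the end of Section IV, we fix $R,A>0$, put $\alpha:=R/2$, and consider a code with $\mathsf M\ge e^{nR}$ and $|\mathcal L|\le e^{An}$.

For $l\in\mathcal L$, take the distribution of $f(M,l)$ and delete all points of probability greater than $\mathsf M^{-1/2}$. Denote the remaining sub-probability measure by $\nu_l$ and its mass by $|\nu_l|$. Then $\nu_l(x)\le e^{-\alpha n}$ for all $x$.

**Lemma 3.** Every $\varphi:\mathcal X^n\to[0,1]$ satisfies
$$
\mathbb E\varphi(f(M,L))\le\max_l\sum_x\nu_l(x)\varphi(x)+\epsilon_B(\Phi|P)+e^{-\alpha n}.\tag{3}
$$

*Proof.* Fix $l$. At most $\sqrt{\mathsf M}$ points are deleted, and $\sum_m\operatorname{Tr}W_{B|x}\mathcal D_m\le1$ for each of them. Bob therefore succeeds with probability at most $|\nu_l|+\mathsf M^{-1/2}$ given $L=l$. So the deleted mass, averaged over $P$, is at most $\epsilon_B(\Phi|P)+e^{-\alpha n}$. ∎

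For $G:\mathcal X^n\to\{0,1\}^k$, define
$$
\Delta(G):=\max_l\sum_z\big[\nu_l(G=z)-2^{-k}\big]_+ .
$$
Then (3) gives
$$
\Pr\{G(f(M,L))\in\mathcal Z\}\le|\mathcal Z|2^{-k}+\Delta(G)+\epsilon_B(\Phi|P)+e^{-\alpha n}.\tag{4}
$$
Our extractor will be $F(l)=G(f(1,l))$. We need $\Delta(G)$ to be small, and we need tests of small norm $\|\cdot\|_*$ that carry (4) over to the message $1$.

A function of a few fixed coordinates has small norm, but those coordinates may be constant under $\nu_l$. We therefore let a *seed* $S(x)$, computed from $x$ itself, select the coordinates.

**Lemma 4.** There are $c_0=c_0(q,R)>0$ and $C_0=C_0(q,R,A)$ such that the following holds for $n\ge2$. Let $S$ be a map on $\mathcal X^n$ with $\nu_l(S=s)\le w$ for all $l$ and $s$. Let $t$ be an integer with $C_0\log n\le t\le n$, and put $k=\lfloor c_0t/8\rfloor$. Then there are maps $G_s:\mathcal X^n\to\{0,1\}^k$, each depending on at most $t$ coordinates, such that $G(x):=G_{S(x)}(x)$ satisfies
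$$
\Delta(G)\le5e^{-c_0t/32}+(An+2)w .
$$

The proof is in Appendix B.

## IV. Randomness extraction from a wiretap code

In this section we put $c:=c_0/(40\log(4/\lambda))$. This constant depends only on $W_E$ and $R$.

### A. Exponentially small leakage

To obtain an exponentially small extraction error, we use a seed that has linear min-entropy and whose degree is an arbitrarily small fraction of $n$.

**Lemma 5.** For every $\gamma>0$ there are $\kappa_1>0$ and $n_1$, depending only on $q,R,A,\gamma$, such that the following holds for $n\ge n_1$. There is a map $S$ on $\mathcal X^n$ such that $\nu_l(S=s)\le e^{-\kappa_1n}$ for all $l$ and $s$, and every real function of $S(x)$ has degree at most $\gamma n$ in $x$.

The proof is in Appendix C.

**Theorem 1.** Assume Condition 1, and fix $R,A>0$ and $E_0\in(0,1]$. There is $\kappa_0>0$ such that the following holds for all large $n$. If a class $\mathcal P$ on a set of size at most $e^{An}$ supports $(n,R,\epsilon_B,e^{-E_0n})$, then
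$$
\ell_\delta(\mathcal P)\ge cE_0n\qquad\text{for }\delta=\epsilon_B+e^{-\kappa_0n}.
$$

*Proof.* Put $\gamma=E_0/(4\log(4/\lambda))$ and $t=\lfloor\gamma n\rfloor$. Take $S$ from Lemma 5 and $G$ from Lemma 4. For large $n$, the output length is at least $cE_0n$, and $\Delta(G)$ is exponentially small.

For any $\mathcal Z$, the function
$$
1\{G\in\mathcal Z\}=\sum_s1\{S=s\}\,1\{G_s\in\mathcal Z\}
$$
is bounded by $1$ and has degree at most $2\gamma n$. By Lemma 2(a), its norm $\|\cdot\|_*$ is at most $e^{E_0n/2}$. Now (2) and (4) give, for every $P\in\mathcal P$,
$$
\Pr\{G(f(1,L))\in\mathcal Z\}\le|\mathcal Z|2^{-k}+\epsilon_B+\Delta(G)+e^{-\alpha n}+2e^{-E_0n/2}.
$$
This proves the theorem. ∎

### B. General leakage

When the leakage decreases slowly, tests of linear degree are too costly. We use random periodic functions instead. For a positive integer $D$, a *feature* is a random function
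$$
Y_i(x):=n^{-1/2}\sum_{j=1}^n\theta_i(j,x_j)\bmod1,
$$
where all the $\theta_i(j,a)$ are independent centered Gaussian variables of variance $D$.

**Lemma 6.** There are $b>0$ and $D_0$, depending only on $q$ and $R$, with the following property. Let $D\ge D_0$ and $Y=(Y_1,\dots,Y_K)$ with $K\le3D^3$. Let $\nu$ be a sub-probability measure with $\nu(x)\le e^{-\alpha n}$, and let $\varphi:[0,1)^K\to[0,1]$ have integral $\bar\varphi$. Then, for $u>1$,
$$
\Pr\Big\{\sum_x\nu(x)\varphi(Y(x))>u\big((1+D^{-1})\bar\varphi|\nu|+e^{-\alpha n/2}\big)\Big\}\le u^{-bn}.
$$

The proof is in Appendix D.

**Theorem 2.** Assume Condition 1 and fix $R,A>0$. There are constants $C_1$ and $\tau_0$ such that the following holds. Suppose that a class $\mathcal P$ on a set of size at most $e^{An}$ supports $(n,R,\epsilon_B,e^{-\tau})$, where $\tau_0\le\tau\le n$. Put $\delta=3\epsilon_B+C_1\tau^{-1/24}$. Then

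(i) $\ell_\delta(\mathcal P)\ge\lfloor\tau^{1/24}\rfloor$;

(ii) $\ell_\delta(\mathcal P)\ge c\tau$ if $\tau\ge(\log n)^9$.

*Proof.* Put $D=\lfloor\tau^{1/24}\rfloor$ and $H=D^8$. We take $\tau_0$ large, so that $D$ and $n\ge D^{24}$ are large. Implied constants depend only on $W_E,R,A$.

*Step 1: The seed.* Let $\psi$ be the Fejér mean of order $H$ of the indicator of $[0,1/2)$ on $\mathbb R/\mathbb Z$. It is a nonconstant trigonometric polynomial of degree less than $H$, with $0\le\psi\le1$ and $\psi(y+\frac12)=1-\psi(y)$. Hence the set $\{\psi>1/2\}$ has measure $1/2$. Parseval's identity gives
$$
\int\psi(1-\psi)\le\|\psi-1_{[0,1/2)}\|_2=\Big(\sum_{r\text{ odd}}\frac{\min\{|r|/H,1\}^2}{\pi^2r^2}\Big)^{1/2}\le D^{-4}.\tag{5}
$$

We draw $K$ features and put $\beta_i(x):=1\{\psi(Y_i(x))>1/2\}$. The seed $S(x)$ consists of the first $K_1$ of these bits. The parameters are
$$
\text{(i)}\ \ K_1=\lceil2\log_2D\rceil,\ \ K=K_1+2^{K_1}D;\qquad
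\text{(ii)}\ \ K=K_1=\lceil2\log_2n\rceil .
$$
In both cases $K\le3D^3$. We also define
$$
g(x):=1-\prod_{i=1}^K\Big(\psi(Y_i(x))^2+\big(1-\psi(Y_i(x))\big)^2\Big)\in[0,1].
$$
As a function of $Y$, it has integral at most $2KD^{-4}\le6/D$ by (5).

Apply Lemma 6 with the constant $u=e^{(A+3)/b}$, and take a union bound over $l$ and $s$. With probability at least $1-e^{-n}$,
$$
\nu_l(S=s)\le3u2^{-K_1},\qquad\sum_x\nu_l(x)g(x)=O(1/D)\qquad\text{for all }l,s.\tag{6}
$$
By the Markov inequality, with probability at least $3/4$,
$$
\sum_i|\theta_i|^2\le4KDnq.\tag{7}
$$

*Step 2: The function $G$.* In case (ii), fix features satisfying (6) and (7), and apply Lemma 4 with $t=\lfloor\tau/(4\log(4/\lambda))\rfloor$ and $w=3u/n^2$. This gives $G$ with at least $c\tau$ output bits and $\Delta(G)=O(1/D)$.

In case (i), assign $D$ of the remaining features to each seed value $s$. Let $G_s$ consist of their bits, and put $G(x)=G_{S(x)}(x)$. Let $\nu_{l,s}$ be the restriction of $\nu_l$ to $\{S=s\}$. Call $s$ *bad* for $l$ if some $z$ satisfies
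$$
\nu_{l,s}(G_s=z)>(1+D^{-1})\big((1+D^{-1})2^{-D}|\nu_{l,s}|+e^{-\alpha n/2}\big).
$$
Given the seed features, these events are independent for different $s$. By Lemma 6, each has probability at most $2^De^{-bn/(2D)}$. The probability that $l$ has at least $j:=\lceil4(A+1)D/b\rceil$ bad values is therefore at most
$$
\big(2^{K_1+D}e^{-bn/(2D)}\big)^j\le e^{-bnj/(4D)}\le e^{-(A+1)n}.
$$
So we can fix features for which (6) and (7) hold and every $l$ has fewer than $j$ bad values. Then
$$
\Delta(G)\le\frac3D+2^{K_1+D+1}e^{-\alpha n/2}+\frac{3uj}{D^2}=O(1/D).
$$

In both cases, $G(x)=G^{\beta(x)}(x)$, where $\beta(x)\in\{0,1\}^K$ is the vector of all feature bits and each $G^\beta$ depends on at most $t$ coordinates. In case (i), $G^\beta$ is constant and we put $t=0$.

*Step 3: Transfer to the message $1$.* Define
$$
\pi_\beta(x):=\prod_i\psi(Y_i(x))^{\beta_i}\big(1-\psi(Y_i(x))\big)^{1-\beta_i},\qquad
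\varphi_{\mathcal Z}:=g+\sum_\beta\pi_\beta\,1\{G^\beta\in\mathcal Z\}.
$$
For fixed $x$, the numbers $\pi_\beta(x)$ form a probability distribution whose maximum is at $\beta(x)$. Hence $1-\pi_{\beta(x)}(x)\le1-\sum_\beta\pi_\beta(x)^2=g(x)$, and
$$
1\{G\in\mathcal Z\}\le\varphi_{\mathcal Z}\le1\{G\in\mathcal Z\}+2g.\tag{8}
$$

Each of the functions $g$ and $\pi_\beta$ is a sum of at most $(4H+1)^K$ characters $\exp(2\pi\mathrm i\sum_ir_iY_i(x))$, with integers $|r_i|\le2H$ and coefficients of modulus at most $1$. Such a character has the form in Lemma 2(b), with $\theta=2\pi n^{-1/2}\sum_ir_i\theta_i$. By (7) and the Schwarz inequality, $|\theta|^2\le64\pi^2qH^2K^2D=O(D^{23})$. Since $D^{24}\le\tau$ and $(2/\lambda)^t\le e^{\tau/4}$,
$$
\|\varphi_{\mathcal Z}\|_*\le(2^K+1)(4H+1)^Ke^{O(D^{23})}(2/\lambda)^t\le e^{\tau/2}.
$$
Using (8) and (2), and then (3), (4) and (6), we obtain
$$
\begin{aligned}
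\Pr\{G(f(1,L))\in\mathcal Z\}&\le\Pr\{G(f(M,L))\in\mathcal Z\}+2\,\mathbb Eg(f(M,L))+2e^{-\tau/2}\\
&\le|\mathcal Z|2^{-k}+3\epsilon_B+O(1/D)
\end{aligned}
$$
for every $P\in\mathcal P$. ∎

**Remark 1.** No bit can be extracted with vanishing error from Santha–Vazirani sources of fixed positive bias [22]. The same is true of the class of all $N$-bit sources of min-entropy at least $N-1$ bits. By Theorem 2(i), under Condition 1, such sources of length $O(n)$ support no positive rate with vanishing error and leakage.

## V. Wiretap codes for classes with few extractable bits

### A. Channel resolvability for subsets of the random number

We start from a code for a uniform random number that satisfies a strengthened form of resolvability.

**Lemma 7.** Let $0<R<C_{W_B,W_E}$. There are an integer $r$, sets $\mathcal V,\mathcal Y$ whose sizes are powers of two, a map $\Gamma:\mathcal V\times\mathcal Y\to\mathcal X^r$, and $\kappa_2>0$ such that the following holds for large $n$.

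Put $N=\lfloor n/r\rfloor$, $\mathsf M=\lceil e^{nR}\rceil$ and $\eta=e^{-\kappa_2n}$, and extend $\Gamma$ coordinatewise. There are a set $\mathcal A$, whose size is a power of two and is $e^{O(n)}$, and words $v(m,a)\in\mathcal V^N$ such that the encoder
$$
f_0(m,\omega):=\Gamma(v(m,a),y),\qquad\omega=(a,y)\text{ uniform on }\Omega:=\mathcal A\times\mathcal Y^N,
$$
has decoding error at most $\eta$ for each message. Moreover, put $\overline W_v:=\mathbb E_yW_{E|\Gamma(v,y)}$ and let $V$ be uniform on $\mathcal V^N$. Then, for every $m$ and every Hermitian $Q$ with $\|Q\|\le1$,
$$
\mathbb E_a\big[\operatorname{Tr}Q\overline W_{v(m,a)}\big]_+\le\mathbb E_V\big[\operatorname{Tr}Q\overline W_V\big]_++\eta.\tag{9}
$$

The proof is in Appendix E. The remaining $n-rN$ inputs carry a fixed letter and are ignored. Put $\sigma_m:=\mathbb E_a\overline W_{v(m,a)}$ and $\bar\sigma:=\mathbb E_V\overline W_V$. Taking $0\le Q\le I$ in (9) gives
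$$
\|\sigma_m-\bar\sigma\|_1\le2\eta.\tag{10}
$$

Next, consider any finite family of states $W_x$ with a uniform input, and put $\sigma=\mathbb EW_x$. Inverses of $\sigma$ are taken on its support. Define an operator on real functions by
$$
(\mathsf Kh)(x):=\mathbb E_{x'}\,h(x')\operatorname{Tr}W_x\sigma^{-1/2}W_{x'}\sigma^{-1/2}.
$$
It is symmetric and stochastic. With $\rho_h:=\mathbb E\,h(x)W_x$, we therefore have
$$
\|\sigma^{-1/4}\rho_h\sigma^{-1/4}\|_2^2=\mathbb E[h\,\mathsf Kh]\le\mathbb Eh^2.\tag{11}
$$

**Lemma 8.** Fix finitely many classical-quantum channels, each with a finite input set and pairwise non-orthogonal output states. There is $c_1\in(0,1/2]$ such that the following holds for every tensor product $W$ of these channels, with the uniform input. If $0\le Q\le I$, $\varphi(x)=\operatorname{Tr}QW_x$ and $0\le h\le1$, then
$$
\mathbb E[h\varphi]\le(\mathbb E\varphi)^{1/2}(\mathbb Eh)^{1/2+c_1}.
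$$

The proof is in Appendix F. Under Condition 2, the lemma applies to the single-block channels $v\mapsto\overline W_v$ and $y\mapsto W_{E|\Gamma(v,y)}$, $v\in\mathcal V$. We fix $c_1$ for these channels.

The next lemma says that Eve cannot guess a well-spread function of the random number, even if the function is chosen after the code.

**Lemma 9.** Assume Condition 2. Let $h_1,\dots,h_J:\Omega\to[0,1]$ satisfy $\sum_jh_j\le1$ and $\mathbb Eh_j\le J^{-1/2}$. Let $Q_j\ge0$ satisfy $\sum_jQ_j\le I$. Then, for every $m$,
$$
\sum_j\mathbb E_\omega\big[h_j(\omega)\operatorname{Tr}Q_jW_{E|f_0(m,\omega)}\big]\le2J^{-c_1^2/4}+J\eta .
$$

*Proof.* Put $\beta=J^{-c_1/4}$ and $\mathcal A_j:=\{a:\mathbb E_yh_j(a,y)>\beta\}$.

First fix $a$ and consider the indices $j$ with $a\notin\mathcal A_j$. Put $\varphi_j(y)=\operatorname{Tr}Q_jW_{E|f_0(m,(a,y))}$. Lemma 8 and the Schwarz inequality bound their contribution by
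$$
\beta^{c_1}\sum_j(\mathbb E_y\varphi_j)^{1/2}\big(\mathbb E_yh_j(a,y)\big)^{1/2}\le\beta^{c_1}=J^{-c_1^2/4}.
$$

For $a\in\mathcal A_j$ we use $h_j\le1$. The densities $p_j:=|\mathcal A_j|/|\mathcal A|$ satisfy $p_j\le J^{-1/2}/\beta$ and $\sum_jp_j\le1/\beta$. Put $\phi_j(v)=\operatorname{Tr}Q_j\overline W_v$. Choose a quantile $t_j\in[0,1]$ and a function $\tilde h_j:\mathcal V^N\to[0,1]$ of mean $p_j$ that equals $1$ on $\{\phi_j>t_j\}$ and $0$ on $\{\phi_j<t_j\}$. Applying (9) to $Q_j-t_jI$, and then Lemma 8, we obtain
$$
\begin{aligned}
\mathbb E_a\big[1_{\mathcal A_j}(a)\,\phi_j(v(m,a))\big]&\le p_jt_j+\mathbb E_V[\phi_j(V)-t_j]_++\eta\\
&=\mathbb E_V[\tilde h_j\phi_j]+\eta\le(\mathbb E_V\phi_j)^{1/2}p_j^{1/2+c_1}+\eta .
\end{aligned}
$$
By the Schwarz inequality, the sum over $j$ is at most $(J^{-1/2}/\beta)^{c_1}\beta^{-1/2}+J\eta$. Since $c_1\le1/2$, the first term is at most $J^{-c_1/4}\le J^{-c_1^2/4}$. ∎

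### B. Code construction

**Theorem 3.** Assume Condition 2 and let $0<R<C_{W_B,W_E}$. There are constants $A,C_2$ and $\kappa\in(0,1]$ such that the following holds for all large $n$ and all $\epsilon\in[e^{-\kappa n},1/2]$. There is a class $\mathcal P$ on a set $\mathcal L$ of size at most $e^{An}$ with two properties:

(a) $\mathcal P$ supports $(n,R,e^{-\kappa n},\epsilon)$.

(b) For every $F:\mathcal L\to\{0,1\}^k$ with $k\ge C_2\log(1/\epsilon)$, there is $P\in\mathcal P$ under which $F(L)$ takes at most $\epsilon2^k$ values.

In particular, $\ell_\delta(\mathcal P)<C_2\log(1/\epsilon)$ for every $\delta<1-\epsilon$.

*Proof.* Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{\mathsf M,|\Omega|\}$ elements. Regard $\mathcal M$ as a subset of $\mathbb F$, and put $\mathcal L=\mathbb F^2$. Let $\omega_m(l)\in\Omega$ consist of the first $\log_2|\Omega|$ bits of $l_1m+l_2$. For uniform $l$, the variables $\omega_m$ are uniform and pairwise independent. We use the encoder $f(m,l):=f_0(m,\omega_m(l))$ and the decoder of Lemma 7.

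Put
$$
c_2=c_1^2/28,\qquad k_1=\lceil c_2^{-1}\log_2(7/\epsilon)\rceil,\qquad J=2^{k_1},\qquad\mu=J^{-c_2}\le\epsilon/7 .
$$
Then $k_1\le C_2\log(1/\epsilon)$ for a constant $C_2$. Choose $\kappa$ so small that $J^2\eta\le1$ and $2\sqrt\eta\le e^{-\kappa n}$ for large $n$.

Let $\mathcal P$ be the class of all $P$ for which this code has error at most $e^{-\kappa n}$ and leakage at most $\epsilon$. It contains the uniform distribution by (10), and (a) holds by definition. For (b), it suffices to treat $k=k_1$, since we can look at the first $k_1$ bits of $F$. We will discard most values of $F$ at random and show that Eve's states hardly change.

Below, $\mathbb E$ denotes the uniform average over $\mathcal L$. For $h:\mathcal L\to\mathbb R$, define
$$
\rho_m(h):=\mathbb E\big[h(l)W_{E|f(m,l)}\big],\qquad
\Xi_m(h):=\sigma_m^{-1/4}\big(\rho_m(h)-(\mathbb Eh)\sigma_m\big)\sigma_m^{-1/4}.
$$
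The Hölder inequality gives
$$
\|\rho_m(h)-(\mathbb Eh)\sigma_m\|_1\le\|\Xi_m(h)\|_2.\tag{12}
$$
Let $1_j$ be the indicator of $\{F=j\}$. Call $j$ *light* if $\mathbb E1_j\le J^{-1/2}$. At most $\sqrt J$ values are not light. Put $w_m:=\sum_{j\text{ light}}\|\Xi_m(1_j)\|_2^2$. We claim that
$$
\max_mw_m\le3\mu^7,\qquad\sum_mw_m\le1.\tag{13}
$$

For the first bound, put $Q_j=\sigma_m^{-1/2}\rho_m(1_j)\sigma_m^{-1/2}$. Then $\sum_jQ_j\le I$ and $\|\Xi_m(1_j)\|_2^2=\operatorname{Tr}Q_j\rho_m(1_j)-(\mathbb E1_j)^2$. Apply Lemma 9 with $h_j=\mathbb E[1_j|\omega_m]$ for light $j$, and $h_j=0$ otherwise. This gives $w_m\le2\mu^7+J^{-1}\le3\mu^7$.

For the second bound, put $\Pi_mh:=\mathbb E[h|\omega_m]-\mathbb Eh$. Inequality (11) gives $\|\Xi_m(h)\|_2^2\le\mathbb E(\Pi_mh)^2$. By pairwise independence, the $\Pi_m$ are mutually orthogonal projections. Hence $\sum_mw_m\le\sum_j\mathbb E1_j^2=1$, and (13) is proved.

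Now keep each light value independently with probability $\mu$. Put $\zeta_j=\mu^{-1}-1$ if $j$ is kept and $\zeta_j=-1$ otherwise, and define
$$
h:=1+\sum_{j\text{ light}}\zeta_j1_j,\qquad0\le h\le1/\mu .
$$
Each $\zeta_j$ has mean zero, second moment at most $\mu^{-1}$, and fourth moment at most $\mu^{-3}$. Since $\Xi_m(h)=\sum_j\zeta_j\Xi_m(1_j)$, expanding the fourth power and using (13) gives
$$
\mathbb E_\zeta\sum_m\|\Xi_m(h)\|_2^4\le3\mu^{-3}\sum_mw_m^2\le9\mu^4 .
$$
Also $\mathbb E_\zeta(\mathbb Eh-1)^2\le\mu^{-1}J^{-1/2}\le\mu^6\le1/16$. By the Markov inequality, each of the following fails with probability at most $1/4$:

- $\|\Xi_m(h)\|_2\le5\mu/2$ for all $m$;
- $\mathbb Eh\ge1/2$;
- at most $4\mu J$ light values are kept.

Fix $h$ with all three properties, and let $P$ be proportional to $h$. By (12) and (10), $\|\rho_{m|P}-\bar\sigma\|_1\le5\mu+2\eta\le7\mu$ for all $m$. Hence $d(\Phi|P)\le\epsilon$. Since $P$ is at most $2/\mu$ times the uniform distribution, the decoding error is at most $2\eta/\mu\le2\sqrt\eta$. Thus $P\in\mathcal P$. Under $P$, the variable $F(L)$ takes at most $\sqrt J+4\mu J\le\epsilon J$ values. ∎

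## VI. Asymptotic analysis and comparison

Theorem 2(ii) and Theorem 3 match up to a constant factor.

**Corollary 1.** Assume Conditions 1 and 2. Fix $0<R<C_{W_B,W_E}$ and $\delta\in(0,1/2)$, and take $A,\kappa,C_2$ from Theorem 3. Let $\ell^*(n,\tau)$ be the minimum of $\ell_\delta(\mathcal P)$ over all classes on sets of size at most $e^{An}$ that support $(n,R,\delta/4,e^{-\tau})$. Then, for large $n$,
$$
c\,\tau\le\ell^*(n,\tau)\le C_2\,\tau\qquad\text{whenever }(\log n)^9\le\tau\le\kappa n .
$$

For $\tau=E_0n$, the least extraction rate compatible with the leakage exponent $E_0\le\kappa$ lies between $cE_0$ and $C_2E_0$. It tends to zero with $E_0$ while the message rate stays fixed.

Next, we characterize the classes that permit exponential security.

**Corollary 2.** Assume Condition 1 and $C_{W_B,W_E}>0$. For a sequence of classes $\mathcal P_n$ on sets of size $e^{O(n)}$, the following are equivalent.

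(a) For some $R,\kappa>0$, the class $\mathcal P_n$ supports $(n,R,e^{-\kappa n},e^{-\kappa n})$ for all large $n$.

(b) For some $R',\kappa'>0$, we have $\ell_{e^{-\kappa'n}}(\mathcal P_n)\ge R'n$ for all large $n$.

*Proof.* Theorem 1 shows that (a) implies (b). Conversely, the code of Lemma 7 uses a linear number of uniform bits, and its error and leakage are exponentially small. Use it on a fraction of the inputs so small that $R'n$ bits suffice, and send a fixed letter elsewhere. Replacing the uniform bits by extracted bits increases the error and the leakage by at most $2e^{-\kappa'n}$. ∎

Statement (b) does not involve the channel. Hence the same classes permit exponentially secure communication at some positive rate over all channels that satisfy the assumptions.

Finally, we compare direct encoding with the two-step method.

**Corollary 3.** Assume Conditions 1 and 2, and let $0<R<C_{W_B,W_E}$. There are classes $\mathcal P_n$ on sets of size $e^{O(n)}$ that support the rate $R$ with vanishing error and $I_{\max}\to0$, and that have the following property. If a sequence of codes uses $L$ only through an $o(1)$-extractor for $\mathcal P_n$, and has vanishing error and leakage, then its rate tends to zero.

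*Proof.* Apply Theorem 3 with $\epsilon=n^{-2}$. Then $I_{\max}\to0$, and any $o(1)$-extractor has $k=O(\log n)$ output bits.

Consider codes that use only these bits, and fix $P\in\mathcal P_n$. Let $X^n$ be the input for the uniform message, and let $Y^n$ be the outcome of the measurement in Lemma 1. Vanishing leakage implies $I(M;Y^n)=o(n)$. Since $H(Y_i|Y^{i-1})\ge H(Y_i|X^{i-1})$,
$$
\sum_iI(X_i;Y_i|X^{i-1})\le I(X^n;Y^n)\le I(M;Y^n)+k\log2=o(n).
$$
For the single-letter channel $T_\lambda$, $I(X;Y)=0$ only if $H(X)=0$. By compactness, for each $\gamma>0$ there is $C_\gamma$ such that $H(X)\le\gamma+C_\gamma I(X;Y)$ for all input distributions. The chain rule now gives $H(X^n)=o(n)$, and the Fano inequality gives $\log\mathsf M=o(n)$. ∎

## VII. Examples

### A. Application to Pauli channel

Consider a qubit channel with independent bit flips and phase flips of probabilities $p_1$ and $p_2$. Alice sends computational basis states, and Eve holds the environment, as in [7]. Bob has a binary symmetric channel. Apart from a factor that does not depend on the input, Eve's states are
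$$
\sqrt{1-p_2}\,|0\rangle\pm\sqrt{p_2}\,|1\rangle .
$$
Their inner product is $1-2p_2$, so Conditions 1 and 2 hold for $0<p_2<1/2$.

Let $h_2$ be the binary entropy. The usual code attains rates below $\log2-h_2(p_1)-h_2(p_2)$ by sacrificing randomness at a rate above $h_2(p_2)$. By Theorem 3, the same rates are attained with leakage $n^{-2}$ from a class with $O(\log n)$ extractable bits. By Theorem 1, a linear number of extractable bits becomes necessary as soon as the leakage exponent is positive.

### B. Linearly dependent states

If two inputs give Eve the same state, secrecy may need no randomness at all. The following example shows that excluding this case is not enough for Theorems 1 and 2. Its three types of random number parallel the three-key construction in [12].

**Proposition 1.** Let $\mathcal X=\{-1,0,1\}$, and let Bob's channel be noiseless. Suppose that $W_{E|1}\ne W_{E|-1}$ and $W_{E|0}=(W_{E|1}+W_{E|-1})/2$. For every even $n$, there is a class $\mathcal P$ on at most $3\cdot2^n$ points that supports $(n,\frac12\log2,0,0)$ and has $\ell_{1/9}(\mathcal P)=0$.

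*Proof.* Let $\mathcal L$ consist of the strings $(y,0)$, $(0,y')$ and $(y,y')$ with $y,y'\in\{\pm1\}^{n/2}$. *Filling* a string means replacing its zeros by independent uniform signs. Let $\mathcal P$ consist of the distributions whose filling is uniform on $\{\pm1\}^n$.

To send $m\in\{0,1\}^{n/2}$, Alice multiplies each half of $L$ coordinatewise by $m$. Bob reads $m$ from the positions of the nonzero entries. Filling the codeword does not change Eve's state, and the filled codeword is uniform for every $m$. Hence the leakage is zero.

Suppose that $F:\mathcal L\to\{\pm1\}$ is a $\delta$-extractor, and put $a=F(y,0)$ and $a'=F(0,y')$. The uniform distribution on each type of string belongs to $\mathcal P$. So $|\mathbb Ea|,|\mathbb Ea'|\le2\delta$ for independent uniform $y,y'$. Define
$$
P_\pm(y,0)=\frac{1\pm a}{4\cdot2^{n/2}},\qquad P_\pm(0,y')=\frac{1\pm a'}{4\cdot2^{n/2}},\qquad P_\pm(y,y')=\frac{2\mp(a+a')}{4\cdot2^n}.
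$$
Both distributions belong to $\mathcal P$. Since $\mathbb E|a+a'|=1+\mathbb Ea\,\mathbb Ea'$,
$$
4\delta\ge\mathbb E_{P_+}F-\mathbb E_{P_-}F\ge1-\tfrac12\mathbb E|a+a'|\ge\tfrac12-2\delta^2 .
$$
This is false for $\delta=1/9$. ∎

## VIII. Conclusion

We have studied wiretap codes that must work for a whole class of random sources of linear length. Under Conditions 1 and 2, and in the range of Corollary 1, the least number of extractable bits is proportional to $\log(1/\epsilon)$ at every positive rate below the capacity. Table I summarizes the bounds.

**Table I.** Summary of obtained bounds for leakage $e^{-\tau}$.

| Result | Condition | Range | Extractable bits | Extraction error |
|---|---|---|---|---|
| Theorem 1 (every class) | 1 | $\tau=E_0n$, $0<E_0\le1$ | $\ge c\tau$ | $\epsilon_B+e^{-\kappa_0n}$ |
| Theorem 2(i) (every class) | 1 | $\tau_0\le\tau\le n$ | $\ge\lfloor\tau^{1/24}\rfloor$ | $3\epsilon_B+C_1\tau^{-1/24}$ |
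| Theorem 2(ii) (every class) | 1 | $\max\{\tau_0,(\log n)^9\}\le\tau\le n$ | $\ge c\tau$ | $3\epsilon_B+C_1\tau^{-1/24}$ |
| Theorem 3 (some class) | 2 | $\log2\le\tau\le\kappa n$ | $<C_2\tau$ | any value below $1-e^{-\tau}$ |

We have not determined the best constants, nor the exact order for $\tau<(\log n)^9$. Our extractors are obtained by random selection and are not shown to be efficient. It also remains open which channels with linearly dependent states force extraction.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1355–1387, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inform. Theory*, vol. 24, 339–348, 1978.

[3] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inform. Theory*, vol. 51, 44–55, 2005.

[4] N. Cai, A. Winter, and R. W. Yeung, "Quantum privacy and quantum wiretap channels," *Probl. Inf. Transm.*, vol. 40, 318–336, 2004.

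[5] M. R. Bloch and J. Kliewer, "On secure communication with constrained randomization," arXiv:1202.5529.

[6] S. Watanabe and Y. Oohama, "Broadcast channels with confidential messages by randomness constrained stochastic encoder," arXiv:1201.6468.

[7] M. Hayashi, "Quantum wiretap channel with non-uniform random number and its exponent and equivocation rate of leaked information," arXiv:1202.0325.

[8] M. Hayashi and R. Matsumoto, "Secure multiplex coding with dependent and non-uniform multiple messages," arXiv:1202.1332.

[9] Y. Dodis, S. J. Ong, M. Prabhakaran, and A. Sahai, "On the (im)possibility of cryptography with imperfect randomness," *Proc. FOCS*, 2004.

[10] C. Bosley and Y. Dodis, "Does privacy require true randomness?" *Proc. TCC*, 2007.

[11] D. Aggarwal, E. Chung, M. Obremski, and J. Ribeiro, "On secret sharing, randomness, and random-less reductions for secret sharing," *Proc. TCC*, 2022.

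[12] D. Aggarwal, "Secret sharing despite non-extractable randomness," arXiv:2610.20173.

[13] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, 43–52, 1996.

[14] A. Gabizon, R. Raz, and R. Shaltiel, "Deterministic extractors for bit-fixing sources by obtaining an independent seed," *SIAM J. Comput.*, vol. 36, 1072–1094, 2006.

[15] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *Proc. CRYPTO*, 2016.

[16] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," *Proc. FOCS*, 2013.

[17] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *Proc. NIPS*, 2007.

[18] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 925–939, 1976.

[19] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.*, vol. 54, 082202, 2013.

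[20] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *Proc. STOC*, 1989.

[21] M. Bellare, S. Tessaro, and A. Vardy, "Semantic security for the wiretap channel," *Proc. CRYPTO*, 2012.

[22] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, 75–87, 1986.

[23] M. Hayashi, "Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding," *Phys. Rev. A*, vol. 76, 062301, 2007.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[25] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix A: A moment inequality

**Lemma 10.** Let $\nu$ be a sub-probability measure on a finite set, and let $Y_x$ be random variables indexed by this set. Let $\varphi$ take values in $[0,1]$, let $a,a'>0$, and let $p\ge1$ be an integer. Suppose that, for every $0\le j<p$ and all $x_1,\dots,x_j$, the inequality
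$$
\mathbb E[\varphi(Y_x)\mid Y_{x_1},\dots,Y_{x_j}]\le a
$$
holds almost surely for all $x$ outside a set of $\nu$-measure at most $a'$ that depends only on $x_1,\dots,x_j$. Then, for $u>1$,
$$
\Pr\Big\{\sum_x\nu(x)\varphi(Y_x)>u(a|\nu|+a')\Big\}\le u^{-p}.
$$

*Proof.* Expand the $(j+1)$st moment of the sum over $x_1,\dots,x_{j+1}$. Condition on $Y_{x_1},\dots,Y_{x_j}$ and sum over $x_{j+1}$. This shows that the $(j+1)$st moment is at most $a|\nu|+a'$ times the $j$th moment. The Markov inequality for the $p$th moment completes the proof. ∎

## Appendix B: Proof of Lemma 4

Choose $0<c_0\le\min\{\alpha/2,1\}$ so that every Hamming ball of radius $c_0n$ has at most $e^{\alpha n/2}$ points. Let $T$ consist of $t$ independent uniform coordinates. Two strings at distance greater than $c_0n$ agree on $T$ with probability at most $e^{-c_0t}$. Hence
$$
\mathbb E_T\sum_y\nu_l(x_T=y)^2\le e^{-c_0t}+e^{-\alpha n/2}\le2e^{-c_0t}.
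$$
Call $T$ *bad* for $l$ if $\nu_l(x_T=y)>e^{-c_0t/4}$ for some $y$. This has probability at most $p_0:=2e^{-c_0t/2}$.

Draw an independent $T_s$ for each seed value $s$, and put $b_l:=\sum_s\nu_l(S=s)1\{T_s\text{ is bad for }l\}$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{b_l/w}\le e^{2p_0/w}$. So $b_l>2p_0+(An+2)w$ has probability at most $e^{-An-2}$. We fix the $T_s$ so that this happens for no $l$.

Give each pair $(s,y)$ an independent uniform label in $\{0,1\}^k$, and let $G_s(x)$ be the label of $(s,x_{T_s})$. Fix $l$ and $z$, and consider the pairs for which $T_s$ is not bad for $l$. The $\nu_l$-mass of those with label $z$ is a sum of independent variables in $[0,e^{-c_0t/4}]$, and its mean is at most $2^{-k}$. Since $2^{-k}\ge e^{-c_0t/8}$, the Chernoff bound shows that this mass exceeds $(1+e^{-c_0t/32})2^{-k}$ with probability at most $\exp(-e^{c_0t/16}/3)$.

For $t\ge C_0\log n$ with $C_0$ large, this probability is less than $e^{-An}2^{-k}$. Hence one labeling works for all $l$ and $z$. It satisfies $\Delta(G)\le e^{-c_0t/32}+\max_lb_l$, which proves the lemma. ∎

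## Appendix C: Proof of Lemma 5

An *$(a,A')$-family of length $n$* is a family of at most $2^{A'n}$ sub-probability measures on $\{0,1\}^n$ whose point masses are at most $2^{-an}$. We take $0<a\le1$.

*Claim.* For all $a_0,A'$ there are $B$ and $a'>0$ such that the following holds for large $n$. Every $(a_0,A')$-family of length $n$ is mapped to an $(a',2A'B)$-family of length $N=\lfloor n/B\rfloor$ by a map whose output bits each have degree at most $2B/3$.

The claim implies the lemma. Encode each letter by $w=\lceil\log_2q\rceil$ bits. Apply the claim $j$ times, where $(2/3)^jw\le\gamma$, and let $S$ be the final string. Its length $N_j$ is at least a constant times $n$, so its point masses are exponentially small. Degree bounds multiply under composition. Hence every function of $S$ has degree at most $N_j\prod_{i=1}^j(2B_i/3)\le(2/3)^jwn\le\gamma n$.

To prove the claim, discard the last $n-BN$ bits and split the rest into $N$ blocks of $B$ bits. Put $a=a_0/2$. For large $n$, the point masses are at most $2^{-aBN}$, and there are at most $2^{2A'BN}$ measures. We apply a linear map and then a Boolean function to each block. The constant $B$ is chosen large enough for both steps.

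*Linear step.* Put $r=\lfloor B/20\rfloor$ and $p=\lfloor aB/4\rfloor-1$. Choose independent uniform matrices $\Lambda_i\in\mathbb F_2^{r\times B}$, and let $Y_x$ be obtained by applying $\Lambda_i$ to the $i$th block of $x$.

Given fewer than $p$ strings, call a block of $x$ *fresh* if it is outside the span of their corresponding blocks. At most $2^N2^{pN}2^{aBN/4}\le2^{aBN/2}$ strings have fewer than $aN/4$ fresh blocks. Their mass is at most $2^{-aBN/2}\le2^{-arN/4}$. The images of fresh blocks are uniform and independent given the images of the earlier strings. So, for every other $x$ and every $z$, the conditional probability of $Y_x=z$ is at most $2^{-arN/4}$.

Apply Lemma 10 with $u=2^{arN/8}$. The probability that some image measure has a point mass above $2\cdot2^{-arN/8}$ is at most $2^{(r+2A'B-arp/8)N}$. Since $rp$ grows quadratically in $B$, this is less than $2^{-N}$ for large $B$.

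By Hoeffding's inequality, a nontrivial combination of the rows of $\Lambda_i$ has weight greater than $2B/3$ with probability at most $e^{-B/18}$. Hence all vectors in all the row spaces have weight at most $2B/3$ with probability at least $(1-2^re^{-B/18})^N\ge2^{-N}$. We can therefore fix matrices with both properties. With $a_1=a/10$, the image measures have point masses at most $2^{-a_1rN}$ for large $N$.

*Nonlinear step.* Apply an independent uniformly random function $\mathbb F_2^r\to\{0,1\}$ to each block. Put $p=\lfloor2^{a_1r/4-1}\rfloor$. Given fewer than $p$ strings, now call a block *fresh* if it differs from all their corresponding blocks.

At most $(2p)^N2^{a_1rN/4}\le2^{a_1rN/2}$ strings have fewer than $a_1N/4$ fresh blocks, and their mass is at most $2^{-a_1N/4}$. For every other string, each output has conditional probability at most $2^{-a_1N/4}$.

By Lemma 10 with $u=2^{a_1N/8}$, some output point mass exceeds $2\cdot2^{-a_1N/8}$ with probability at most $2^{(1+2A'B-a_1p/8)N}$. Since $p$ grows exponentially in $B$, this is less than $1$. We may thus take $a'=a_1/10$.

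Finally, the $i$th output bit is a function of $\Lambda_ix$, where $x$ is the $i$th block. It is therefore a real linear combination of the characters $(-1)^{v\cdot x}$ with $v$ in the row space of $\Lambda_i$. Its degree is at most $2B/3$. ∎

## Appendix D: Proof of Lemma 6

Let $e(x)\in\mathbb R^{n\times q}$ be the unit vector with entries $n^{-1/2}$ at the positions $(j,x_j)$ and zeros elsewhere. Then $Y_i(x)=\langle\theta_i,e(x)\rangle\bmod1$. Choose $a\in(0,1)$ so that Hamming balls of radius $8a^2n$ have at most $e^{\alpha n/4}$ points. Choose $b>0$ with $(3/a)^b\le e^{\alpha/4}$.

Given $j\le bn$ strings $x_1,\dots,x_j$, let $U$ be the span of their vectors. The unit ball of $U$ has an $a$-net of at most $(3/a)^j\le e^{\alpha n/4}$ points. Any $e(x)$ within distance $a$ of $U$ is within $2a$ of a net point. Since $|e(x)-e(x')|^2$ is $2/n$ times the Hamming distance, two strings close to the same net point differ in at most $8a^2n$ positions. So the strings within distance $a$ of $U$ have $\nu$-mass at most $e^{-\alpha n/2}$.

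For any other $x$, condition on the projections of all the $\theta_i$ onto $U$. These determine $Y(x_1),\dots,Y(x_j)$. The variables $\langle\theta_i,e(x)\rangle$ are then independent Gaussians of variance at least $a^2D$. By Fourier expansion, the conditional density of $Y(x)$ is at most
$$
\Big(1+2\sum_{r\ge1}e^{-2\pi^2r^2a^2D}\Big)^{3D^3}\le1+D^{-1}
$$
for $D\ge D_0$. Lemma 10 with $p=\lceil bn\rceil$ completes the proof. ∎

## Appendix E: Proof of Lemma 7

By (1), some $r$, $V$ and transition matrix satisfy $I(V;B^r)-I(V;E^r)>rR$. By continuity, we may take all probabilities to be dyadic rationals. After splitting symbols, $V$ is uniform on a set $\mathcal V$, and the transition matrix is realized as $\Gamma(v,y)$ with $y$ uniform on a set $\mathcal Y$. Both sets have sizes that are powers of two.

Choose $R_1$ with $I(V;E^r)<R_1<I(V;B^r)-rR$. Let $|\mathcal A|$ be the least power of two that is at least $e^{NR_1}$. For $2\mathsf M$ messages, draw all the words $v(m,a)$ independently and uniformly.

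We use two known bounds, valid for $0<s\le1$. In them, $I_s(V;E):=s^{-1}\log\operatorname{Tr}\rho_{VE}^{1+s}(\rho_V\otimes\rho_E)^{-s}$, and both $I_s$ and $I_{-s}$ tend to the mutual information as $s\to0$. By [23], there is a decoder for $(m,a)$ whose expected average error is at most
$$
4(2\mathsf M|\mathcal A|)^se^{-sNI_{-s}(V;B^r)}.
$$
By [7, Lemma 4], the relative entropy satisfies
$$
\mathbb E\,D(\sigma_m\|\bar\sigma)\le s^{-1}v_N^s|\mathcal A|^{-s}e^{sNI_s(V;E^r)},
$$
where the number $v_N$ of distinct eigenvalues of $\bar\sigma$ is polynomially bounded in $N$. For small $s$, both bounds decay exponentially. By the Pinsker inequality, so does $\mathbb E\|\sigma_m-\bar\sigma\|_1$.

Let $\eta_m\ge0$ be the least constant for which (9) holds for the message $m$. Let $\xi_a$ be independent uniform signs. The contraction principle [24, Theorem 4.12] states that
$$
\mathbb E\sup_{t\in\mathcal T}\Big|\sum_a\xi_a\phi(t_a)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_a\xi_at_a\Big|
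$$
for every bounded set $\mathcal T$ and every $1$-Lipschitz $\phi$ with $\phi(0)=0$. Symmetrization, followed by this principle with $\phi=[\cdot]_+$, gives
$$
\mathbb E\eta_m\le4\,\mathbb E\Big\|\frac1{|\mathcal A|}\sum_a\xi_a\overline W_{v(m,a)}\Big\|_1\le8\,\mathbb E\|\sigma_m-\bar\sigma\|_1+4|\mathcal A|^{-1/2}.
$$
In the last step we subtracted $\bar\sigma$ from each term and used $\mathbb E\|\sum_a\xi_aZ_a\|\le2\,\mathbb E\|\sum_aZ_a\|$ for independent centered $Z_a$.

Hence, for some codebook, the average over $m$ of the sum of $\eta_m$ and the decoding error is exponentially small. Keeping the better half of the messages proves the lemma. ∎

## Appendix F: Proof of Lemma 8

Consider the operator $\mathsf K$ of one of the given channels. It is symmetric and stochastic, and it is positive semidefinite by (11).

It is also irreducible. Otherwise, some nonempty proper subset $\mathcal S$ of the inputs satisfies $\mathsf K1_{\mathcal S}=1_{\mathcal S}$. The matrix $\Pi=\sigma^{-1/2}\rho_{1_{\mathcal S}}\sigma^{-1/2}$ then satisfies $0\le\Pi\le I$ and $\operatorname{Tr}\Pi W_x=1_{\mathcal S}(x)$. This makes the states inside $\mathcal S$ orthogonal to those outside, contrary to the assumption.

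Hence there is $z<1$ such that $0\le\mathsf K\le T_z$ for each of the finitely many channels. The same operator inequality then holds for their tensor products.

The general hypercontractivity theorem [25, Ch. 10] applies to product probability spaces in which every outcome of each factor has probability at least $p_0$. For $p>2$ and $0\le t\le(p-1)^{-1/2}p_0^{1/2-1/p}$, it states that $\|T_th\|_2\le\|h\|_{p/(p-1)}$. We can take $t=\sqrt z$ when $p$ is close to $2$. Put $c_1=1/2-1/p$. For $0\le h\le1$, (11) gives
$$
\|\sigma^{-1/4}\rho_h\sigma^{-1/4}\|_2\le\|T_{\sqrt z}h\|_2\le\|h\|_{p/(p-1)}\le(\mathbb Eh)^{1/2+c_1}.
$$
Also $\|\sigma^{1/4}Q\sigma^{1/4}\|_2^2=\operatorname{Tr}\sigma^{1/2}Q\sigma^{1/2}Q\le\operatorname{Tr}\sigma Q=\mathbb E\varphi$. Since
$$
\mathbb E[h\varphi]=\operatorname{Tr}\big(\sigma^{1/4}Q\sigma^{1/4}\big)\big(\sigma^{-1/4}\rho_h\sigma^{-1/4}\big),
$$
the Schwarz inequality completes the proof. ∎
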